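# The Least Ancillary System for a Quantum Colored Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum colored noise can be replaced by many different ancillary systems driven by white noise. This paper asks whether one of them is best. One model is said to lie below another if a fixed quantum channel on the ancillary system turns the joint states of the second into those of the first, for every principal system. For a single bosonic vacuum noise with a rational power spectral density, we show that the oscillator system built from the *maximum-phase* spectral factor lies below every model, linear or not, that is exact for all bounded coupling operators. Its whitening filter is an image of every other whitening filter along each measurement record. For pure initial states, measurements of its output field reproduce the information given by any monitoring of such a model. If exactness is required only for self-adjoint coupling operators, the answer is reversed. For every rational spectrum that is not even, there is a decreasing sequence of finite oscillator models such that no model lies below all of them.

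*Keywords:* Non-Markovian quantum systems; Spectral factorization; Whitening quantum filter; Pseudomodes; Non-demolition measurement.

## 1 Introduction

A quantum system whose environment has memory is often studied by enlarging it until its dynamics become Markovian [2,3]. Xue et al. [1] gave a systematic form of this procedure. They factorize the power spectral density of the noise, realize the factor by damped oscillators, and couple these directly to the principal system. Quantum filtering theory [4] then yields a whitening filter for the augmented system.

This construction leaves a choice. Any zero of the spectral factor can be reflected in the imaginary axis, several white noise channels can be used, and the ancillary system need not be linear. All exact choices give the same principal dynamics, but they give different states for the filter to propagate. Classical whitening uses the minimum-phase factor, because its inverse is causal. It is natural to ask whether, in the presence of quantum backaction, one choice is better than all others for every principal system at once.

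The linear realizations are by now well understood. Huang et al. [5] described them by a linear matrix inequality. Müller and Strunz [6] constructed an $n$-mode realization of every physical sum of $n$ exponentials, and proposed optimizing over the remaining freedom. Yuge [7] parametrized all passive realizations with $n$ modes. He identified two extremal ones, which emit the fewest and the most excitations during free relaxation, and noted that the first is the one constructed in [6]. This ordering of matrices goes back to Willems and Arov [8,9] and to stochastic realization theory [10]. It compares mode amplitudes within the linear class. It does not compare joint quantum states, filters, or models outside that class.

A related question is how much of a non-Markovian environment can be measured without changing the dynamics. Pure-state trajectories do not exist in general [11,12]. Diósi [13] divided the environment into a memory and a part that can be monitored, starting from a causal factorization of the correlation function, but did not consider which division is optimal.

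In this paper we order all exact models by convertibility under quantum channels and prove the following.

1. For a rational spectrum and arbitrary bounded couplings, the maximum-phase realization is the least model (Theorem 4). This realization is the first extremal one of [7]. What is new is that the full joint state of every exact model, including nonlinear and infinite-dimensional ones, can be converted into it.
2. The conversion holds along each measurement record (Theorem 7). It also determines the best non-demolition monitoring of such models for pure initial states, and shows that monitoring is useless when the Szegő condition fails (Theorem 8).
3. For self-adjoint couplings and a rational spectrum that is not even, no least model exists (Theorem 9).

The existence of a least model is not automatic. For quantum models of classical stochastic processes it fails, under a different ordering [14].

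Section 2 reviews the noise model. Section 3 establishes the least ancillary system, and Section 4 applies it to filtering. Section 5 treats self-adjoint couplings, and Section 6 concludes. Two auxiliary lemmas are proved in the appendix.

## 2 A brief review of the colored noise model

### 2.1 Quantum colored noise

Inner products are linear in the second argument, all Hilbert spaces are separable, and a channel is a completely positive trace-preserving map. Let $S\ge0$ be a nonzero integrable power spectral density, and put

$$C(t)=\frac1{2\pi}\int S(\omega)e^{-i\omega t}d\omega,\qquad \mathfrak K=L^2\Big(\mathbb R,\frac{S\,d\omega}{2\pi}\Big),\qquad g_t(\omega)=e^{i\omega t}.$$

Then $\langle g_t,g_r\rangle=C(t-r)$. The environment is the Fock space $\mathfrak F(\mathfrak K)$ in its vacuum state, and the colored noise is the annihilation operator $c(t)=a(g_t)$. We write $R_t$ for the shift $g_r\mapsto g_{r+t}$ and for its second quantization. The closed complex and real spans of $\{g_t:t\ge0\}$ are denoted by $\mathfrak K_+$ and $\mathfrak K_{\mathbb R}$.

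The displacement operators $D(f)=\exp(a^\dagger(f)-a(f))$ satisfy

$$D(f)D(h)=e^{-i\,\mathrm{Im}\langle f,h\rangle}D(f+h).\tag{1}$$

A finite-dimensional real subspace $E\subset\mathfrak K$ is called *regular* if $\mathrm{Im}\langle\cdot,\cdot\rangle$ is nondegenerate on it. By the Stone–von Neumann theorem, the $D(f)$ with $f\in E$ then act irreducibly on a tensor factor $\mathfrak h_E$ of $\mathfrak F(\mathfrak K)$, which consists of $\frac12\dim_{\mathbb R}E$ oscillators. A finite-dimensional complex subspace is regular, with $\mathfrak h_E=\mathfrak F(E)$.

### 2.2 Experiments

As in [1], a principal system $(\mathrm I,L_p,\mathsf H_p)$ interacts with the noise through the Hamiltonian $i(c^\dagger z-z^\dagger c)$. We collect the principal system, its probing field and any other apparatus into a *laboratory* $\mathfrak h_l$, and work in the interaction picture of the laboratory.

What remains is a *coupling* $z(t)$. This is a locally bounded family of operators on $\mathfrak h_l$ such that $z$ and $z^\dagger$ are piecewise strongly continuous. An *experiment* consists of $\mathfrak h_l$, an initial state $\rho_l$ and a coupling. Its evolution solves

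$$\dot U(t)=\big(c^\dagger(t)z(t)-z^\dagger(t)c(t)\big)U(t),\qquad U(0)=\mathrm I,\tag{2}$$

and is given on finite-particle vectors by a convergent Dyson series. The joint state of laboratory and environment is

$$\sigma(t)=R_{-t}U(t)\big(\rho_l\otimes|0\rangle\langle0|\big)U^\dagger(t)R_t .$$

Its restriction to $\mathfrak h_l\otimes\mathfrak h_E$ is denoted by $\sigma_E(t)$.

For a scalar coupling $z=u(t)$, the operator $U(t)$ equals $D(\int_0^tu(r)g_r\,dr)$ up to a phase. In that case $\sigma(t)$ is the coherent state with amplitude

$$\xi=\int_0^tu(r)\,g_{r-t}\,dr.\tag{3}$$

### 2.3 Linear ancillary systems

A *linear realization* of $S$ is a system of $\nu$ oscillators with $m$ white noise inputs, all initially in the vacuum, such that

$$da=Fa\,dt+G\,dB,\quad c=Ha,\quad F+F^\dagger+GG^\dagger=0,\quad He^{Ft}H^\dagger=C(t)\ \ (t\ge0).\tag{4}$$

Its Hamiltonian is $\frac i2a^\dagger(F-F^\dagger)a$ and its coupling operator is $L_a=-G^\dagger a$. Its shaping filter is $\Gamma(s)=H(s-F)^{-1}G$.

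Solving (4) gives $\eta^\dagger a(t)=a(T_t\eta)$, where

$$T_t\eta=\Big(e^{F^\dagger t}\eta,\ \ r\mapsto G^\dagger e^{F^\dagger(t-r)}\eta\,1_{[0,t]}(r)\Big)\in\mathbb C^\nu\oplus L^2(\mathbb R_+;\mathbb C^m).$$

The third equation in (4) yields

$$\langle T_t\eta,T_r\eta'\rangle=\langle\eta,e^{F(t-r)}\eta'\rangle,\qquad 0\le r\le t.\tag{5}$$

In the interaction picture of the ancillary system, the augmented system obeys (2) with $g_t$ replaced by $T_tH^\dagger$. Let $\rho(t)$ be the resulting state of the laboratory and the $\nu$ oscillators.

**Lemma 1.** *Suppose that $\eta\in\mathbb C^\nu$ and $f\in\mathfrak K$ satisfy $\langle\eta,e^{Fr}H^\dagger\rangle=\langle f,g_{-r}\rangle$ for all $r\ge0$. Then, for every experiment and every bounded operator $A$ on $\mathfrak h_l$,*

$$e^{\|\eta\|^2/2}\,\mathrm{tr}[\rho(t)\,A\otimes D(\eta)]=e^{\|f\|^2/2}\,\mathrm{tr}[\sigma(t)\,A\otimes D(f)].$$

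*Proof.* By (5), the map $g_r\mapsto T_rH^\dagger$, $0\le r\le t$, extends to a unitary between the closed spans of these two families. The evolution (2) acts only on the Fock space of this span, and the remaining modes stay in the vacuum.

The two traces are the expectations of $A\otimes D(T_t\eta)$ and $A\otimes D(R_tf)$. By (5) and the hypothesis, the projections of $T_t\eta$ and $R_tf$ on the two spans correspond under the unitary. An orthogonal component $h$ contributes the factor $e^{-\|h\|^2/2}$. Since $\|T_t\eta\|=\|\eta\|$, the claim follows. □

The case $\eta=0$, $f=0$ is the known equivalence of the reduced dynamics [3].

## 3 A least ancillary system

### 3.1 Preliminary remarks

To include ancillary systems of every kind, we retain only the properties shared by all exact Markovian models. The definition is in the spirit of quantum channels with memory [15].

**Definition 2.** A *model* of $S$ consists of a Hilbert space $\mathfrak h_a$, an initial state $\rho_a$, and a channel $\Phi[z]$ on $\mathfrak h_l\otimes\mathfrak h_a$ for each coupling $z$ on a bounded time interval, with the following properties.

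- **(M1)** The channel of $z$ followed by $z'$ is $\Phi[z']\circ\Phi[z]$.
- **(M2)** If $z$ acts as the identity on a tensor factor of $\mathfrak h_l$, then $\Phi[z]$ is the identity on that factor, tensored with the channel of $z$ on the rest.
- **(M3)** In every experiment, the joint state $\rho(t)=\Phi[z|_{[0,t]}](\rho_l\otimes\rho_a)$ has the same laboratory marginal as $\sigma(t)$.

A *model for self-adjoint couplings* is defined in the same way, with all couplings restricted to $z(t)=z^\dagger(t)$.

For any ancillary system $(\mathrm I,L_a,\mathsf H_a)$ with an interaction operator $c$, the solution maps of the augmented master equation satisfy (M1) and (M2) whenever that equation is well posed. Property (M3) says that the model is exact. By Lemma 1, every linear realization is a model.

**Definition 3.** A model $\mathsf M'$ *lies below* $\mathsf M$, written $\mathsf M\succeq\mathsf M'$, if there is a channel $\Lambda$ from $\mathfrak h_a$ to $\mathfrak h_a'$ such that

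$$\rho'(t)=(\mathrm{id}\otimes\Lambda)\rho(t)$$

for all admissible experiments and all $t$. A *least* model is one that lies below every model.

### 3.2 The maximum-phase realization

Let $S$ be rational. Then $S(\omega)=|W(-i\omega)|^2$ with $W=\beta/\alpha$ in lowest terms. Here $\alpha$ is a monic Hurwitz polynomial of degree $n$, and $\beta$ has smaller degree and no zeros in $\mathrm{Re}\,s>0$. Let $w$ be the impulse response of $W$, extended by zero to negative times.

The map $g_t\mapsto w(\cdot-t)$ preserves inner products, and we use it to identify $\mathfrak K$ with $L^2(\mathbb R)$. Since $W$ is outer, the Beurling–Lax theorem [16] gives

$$\mathfrak K_+=L^2(\mathbb R_+).\tag{6}$$

Let $\mathfrak M\subset L^2(\mathbb R_+)$ be a finite-dimensional space of decaying exponential polynomials that contains $w$ and is invariant under differentiation on $(0,\infty)$. On $\mathfrak M$ define

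$$Ff=f',\qquad G^\dagger f=f(0^+),\qquad H^\dagger=w.\tag{7}$$

Integration by parts gives $F+F^\dagger+GG^\dagger=0$. Since $e^{Fr}w=w(\cdot+r)$ on $\mathbb R_+$, we also have

$$\langle f,e^{Fr}H^\dagger\rangle=\langle f,g_{-r}\rangle,\qquad f\in\mathfrak M,\ r\ge0.$$

Taking $f=w$ shows that (7) is a linear realization. By Lemma 1, its joint state is $\sigma_{\mathfrak M}(t)$.

The smallest such space, $\mathfrak M_*$, is spanned by $w$ and its derivatives and has dimension $n$. We call the corresponding realization $\mathsf G_*=(F_*,G_*,H_*)$. Its joint state is $\rho_*(t)=\sigma_{\mathfrak M_*}(t)$.

To find its shaping filter, write $W^\sim(s)=\overline{W(-\bar s)}$. We have $W=G_*^\dagger(s-F_*)^{-1}H_*^\dagger$, and (4) gives

$$(-s-F^\dagger)^{-1}GG^\dagger(s-F)^{-1}=(s-F)^{-1}+(-s-F^\dagger)^{-1}.$$

Therefore

$$\Gamma_*=-W^\sim\big(1-G_*^\dagger(s-F_*)^{-1}G_*\big)=-W^\sim\,\frac{\det(s+F_*^\dagger)}{\det(s-F_*)}=(-1)^{n+1}\frac{\beta^\sim}{\alpha}.$$

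All zeros of $\Gamma_*$ lie in the closed right half plane. Thus $\mathsf G_*$ realizes the maximum-phase factor of $S$.

**Theorem 4.** *Let $S$ be rational.*

1. *$\mathsf G_*$ lies below every model of $S$.*
2. *For a linear realization $(F,G,H)$, the channel can be chosen to be the pure-loss channel $\Lambda_K$, which maps coherent states $|x\rangle$ to $|Kx\rangle$. Here $K$ is a contraction with $Ke^{Ft}H^\dagger=e^{F_*t}H_*^\dagger$ for $t\ge0$.*
3. *If a linear realization with $n$ oscillators lies below $\mathsf G_*$, then its matrices $F$, $H$ and $GG^\dagger$ agree with those of $\mathsf G_*$ after a unitary change of modes.*

The proof is given at the end of this section. Its idea is that a laboratory can extract the state of $\mathsf G_*$ from the environment, and that any exact model must reproduce this extraction. Perfect state transfer is known for suitable linear networks [17]. Here we need a protocol that uses only the given interaction and assumes nothing about the internal structure of the model.

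### 3.3 Retrieving the state of the environment

**Lemma 5.** *Let $S$ be integrable, and let $E\subset\mathfrak K_+$ be regular. For every model there is a channel $\Lambda$ such that $(\mathrm{id}\otimes\Lambda)\rho(t)=\sigma_E(t)$ for all experiments and all $t$. The same holds for models for self-adjoint couplings if $E\subset\mathfrak K_{\mathbb R}$.*

*Proof. Step 1: an ideal register.* On $L^2(E)$ define

$$(D'(f)\phi)(x)=e^{-i\,\mathrm{Im}\langle x,f\rangle}\phi(x+f),\qquad f\in E.$$

These unitaries are strongly continuous and satisfy (1). Hence $L^2(E)=\mathfrak h_E\otimes\mathfrak h'$ with $D'(f)=D(f)\otimes\mathrm I$.

Let $p_j$ be the centered Gaussian density on $E$ with covariance $j^2\mathrm I$. Define isometries $V_j:\mathfrak F(\mathfrak K)\to L^2(E)\otimes\mathfrak F(\mathfrak K)$ by

$$(V_j\psi)(x)=\sqrt{p_j(x)}\,D(x)\psi .$$

By (1),

$$V_j^\dagger(D'(f)\otimes\mathrm I)V_j=\int\!\sqrt{p_j(x)p_j(x+f)}\,dx\;D(f)=e^{-\|f\|^2/8j^2}D(f).$$

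Consider the channel that applies $V_j$ and keeps only the factor $\mathfrak h_E$ of $L^2(E)$. By the last formula, it is the restriction of the environment to $\mathfrak h_E$, followed by a random Gaussian displacement whose covariance tends to zero. These channels converge to the restriction, pointwise in trace norm.

*Step 2: finite registers.* The vectors $\int_0^Tu(r)g_r\,dr$, with $u$ a step function, are dense in $\mathfrak K_+$. Those with real $u$ are dense in $\mathfrak K_{\mathbb R}$.

Approximate $\sqrt{p_j}$ in $L^2(E)$ by a normalized step function on finitely many small cubes. On the $k$th cube, replace $x$ by a nearby vector $x_k=\int_0^Tu_k(r)g_r\,dr$. By strong continuity of $D$ and dominated convergence, $V_j$ is a strong limit of isometries

$$\psi\mapsto\sum_k\sqrt{\pi_k}\,|k\rangle\otimes D(x_k)\psi,\tag{8}$$

where $|k\rangle$ is the normalized indicator of the $k$th cube.

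Each isometry (8) is an experiment. Indeed, couple the register spanned by the $|k\rangle$ through $z(r)=\sum_ku_k(r)|k\rangle\langle k|$. Equation (2) gives

$$U(T)=\sum_k|k\rangle\langle k|\otimes e^{i\vartheta_k}D(x_k)$$

for some phases $\vartheta_k$. It suffices to start the register in $\sum_k\sqrt{\pi_k}e^{-i\vartheta_k}|k\rangle$. The coupling is self-adjoint when the $u_k$ are real.

The trace class is separable, so we can pass to a diagonal sequence. We obtain register states $\phi_j$, couplings $z_j$, and channels $\Delta_j$ from the registers to $\mathfrak h_E$, such that running $z_j$ and then applying $\Delta_j$ converges pointwise to the restriction to $\mathfrak h_E$. Pointwise convergence of channels persists after tensoring with the identity on $\mathfrak h_l$.

*Step 3: running the protocol on the model.* For an operator $X$ of trace class on $\mathfrak h_a$, define

$$\Lambda_j(X)=\Delta_j\big(\mathrm{tr}_a\,\Phi[z_j](|\phi_j\rangle\langle\phi_j|\otimes X)\big).$$

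Given an experiment and a time $t$, add the register to the laboratory. Apply $z\otimes\mathrm I$ up to time $t$, then $\mathrm I\otimes z_j$, and finally $\Delta_j$.

By (M1) and (M2), the model predicts the final state $(\mathrm{id}\otimes\Lambda_j)\rho(t)$. By (M3), this equals the result of applying the protocol of Step 2 to $\sigma(t)$. Hence $(\mathrm{id}\otimes\Lambda_j)\rho(t)\to\sigma_E(t)$ in trace norm. The channels $\Lambda_j$ depend on neither the experiment nor $t$, so Lemma A.1 completes the proof. □

**Proof of Theorem 4.** By (6), $\mathfrak M_*\subset\mathfrak K_+$. Part 1 is therefore Lemma 5 with $E=\mathfrak M_*$.

For part 2, equation (5) shows that $g_t\mapsto T_tH^\dagger$, $t\ge0$, extends to an isometry on $\mathfrak K_+$. Its first component is a contraction $\mathfrak K_+\to\mathbb C^\nu$ that sends $g_t$ to $e^{F^\dagger t}H^\dagger$. For $t,r\ge0$,

$$\langle e^{F^\dagger t}H^\dagger,e^{Fr}H^\dagger\rangle=C(t+r)=\langle g_t,g_{-r}\rangle .$$

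Let $K^\dagger$ be the restriction of this contraction to $\mathfrak M_*$. By linearity and continuity,

$$\langle K^\dagger f,e^{Fr}H^\dagger\rangle=\langle f,g_{-r}\rangle=\langle f,e^{F_*r}H_*^\dagger\rangle,\qquad f\in\mathfrak M_*.$$

This gives the stated identity for $K$. The adjoint of the pure-loss channel acts by

$$D(f)\mapsto e^{-(\|f\|^2-\|K^\dagger f\|^2)/2}D(K^\dagger f).$$

Lemma 1 with $\eta=K^\dagger f$ shows that $(\mathrm{id}\otimes\Lambda_K)\rho(t)$ and $\rho_*(t)$ agree on all operators $A\otimes D(f)$. Hence they are equal.

For part 3, a scalar coupling produces the coherent state $|x\rangle$ in the given realization, where $x=\int_0^tu(r)e^{F(t-r)}H^\dagger dr$. It produces $|Kx\rangle$ in $\mathsf G_*$. The vectors $x$ form a subspace that $K$ maps onto $\mathfrak M_*$, so they fill $\mathbb C^n$.

By hypothesis, some channel maps every $|Kx\rangle$ to $|x\rangle$, including $x=0$. Channels do not decrease fidelity, so $\|x\|\le\|Kx\|$. Thus the contraction $K$ is unitary. The identity in part 2 gives $KH^\dagger=H_*^\dagger$ and $KF=F_*K$, and $GG^\dagger=-F-F^\dagger$. □

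**Remark 6.** Time invariance of the model was used only to make $\Lambda$ independent of $t$. For a time-varying model, the same proof gives a channel $\Lambda_t$ at each time, still independent of the experiment.

## 4 Application to quantum filtering

### 4.1 Comparison of whitening filters

Let a principal system with bounded $\mathsf H_p$, $L_p$ and $z$ be probed, and let $Y$ be the homodyne record on $[0,t]$. Undo the interaction picture of the laboratory. The conditional state $\hat\rho(t)$ on $\mathfrak h_p\otimes\mathfrak h_a$ is then defined by

$$\mathbb E\big[\chi(Y)\,\mathrm{tr}(\hat\rho(t)X)\big]=\mathrm{tr}\big[\rho(t)\,\chi(Y)X\big]\tag{9}$$

for all bounded functions $\chi$ and all bounded operators $X$ on $\mathfrak h_p\otimes\mathfrak h_a$. For a linear realization, this is the state propagated by the whitening filter of [1].

**Theorem 7.** *Let $S$ be rational, and let $\Lambda$ be the channel that Theorem 4 assigns to a model. The record $Y$ has the same law in this model as in $\mathsf G_*$, and for each $t$,*

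$$\hat\rho_*(t)=(\mathrm{id}\otimes\Lambda)\hat\rho(t)\quad\text{almost surely}.$$

*In particular, $\hat\rho_*(t)$ minimizes every measure of principal–ancillary correlation or entanglement that is monotone under local channels. If the model is a linear realization and $\Pi_N$ is the projection on more than $N$ ancillary excitations, then almost surely*

$$\mathrm{tr}[\hat\rho_*(t)\Pi_N]\le\mathrm{tr}[\hat\rho(t)\Pi_N]\qquad\text{for all }N.\tag{10}$$

*Proof.* The record is an observable of the laboratory, so its law is fixed by (M3). The channel $\mathrm{id}\otimes\Lambda$ commutes with all operations on the laboratory. Applying (9) to $(\mathrm{id}\otimes\Lambda^\dagger)X$ therefore shows that $(\mathrm{id}\otimes\Lambda)\hat\rho(t)$ satisfies the defining equation of $\hat\rho_*(t)$.

The channel $\Lambda_K$ is a network of beam splitters with vacuum inputs, followed by a partial trace. The network conserves the total number of excitations, so $\Lambda_K^\dagger(\Pi_N)\le\Pi_N$. This gives (10). □

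In computations the ancillary oscillators have to be truncated. By (10), no linear realization has less weight than $\mathsf G_*$ outside a cutoff on the total excitation number, at any cutoff and for almost every record. This statement concerns the exact conditional state. It is not a bound on the error accumulated by truncated equations.

### 4.2 Non-demolition monitoring of the environment

One may also measure the fields or apparatus that a model discards. This does not affect the averaged dynamics. Any such measurement with countably many outcomes gives a decomposition

$$\rho(t)=\sum_y\rho_y,\qquad\rho_y\ge0.$$

We call every such decomposition a *monitoring* at time $t$. Outcome $y$ has probability $\mathrm{tr}\,\rho_y$ and leaves the laboratory in the state $\mathrm{tr}_a\rho_y/\mathrm{tr}\,\rho_y$.

**Theorem 8.** *Fix a time $t$ and an experiment with a pure initial state. Consider models that are exact for all couplings.*

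1. *Let $S$ be rational. For every monitoring of every model, some measurement of the output field of $\mathsf G_*$ on $[0,t]$ has the same probabilities and the same conditional laboratory states. The infimum of the mean entropy of these states, over all models and monitorings, is the entanglement of formation of $\rho_*(t)$.*
2. *Let $S$ be integrable with $\int\frac{\log S(\omega)}{1+\omega^2}d\omega=-\infty$. Then every monitoring of every model leaves the laboratory state unchanged.*

Here the entanglement of formation is the infimum of the mean laboratory entropy over countable decompositions into pure states. The measurement in part 1 may be collective, and may depend on the experiment and on $t$.

*Proof.* For part 1, the operators $(\mathrm{id}\otimes\Lambda)\rho_y$ decompose $\rho_*(t)$ and have the same laboratory marginals as the $\rho_y$. The output field of $\mathsf G_*$ on $[0,t]$ purifies $\rho_*(t)$. Every decomposition of a state is produced by a measurement on a purifying system [18], which proves the first assertion.

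Refining a decomposition of $\rho_*(t)$ into pure states does not increase the mean entropy, by concavity. Conversely, every pure-state decomposition of $\rho_*(t)$ is a monitoring of $\mathsf G_*$. This proves the second assertion.

For part 2, the Szegő–Krein theorem [16] states that the divergence of the integral is equivalent to $\mathfrak K_+=\mathfrak K$. Choose increasing finite-dimensional complex subspaces $E_j$ with dense union in $\mathfrak K$. The states $\sigma_{E_j}(t)$, extended by the vacuum on $E_j^\perp$, converge to $\sigma(t)$ in trace norm. Lemmas 5 and A.1 give a channel with $(\mathrm{id}\otimes\Lambda)\rho(t)=\sigma(t)$. This state is pure, so every $(\mathrm{id}\otimes\Lambda)\rho_y$ is a multiple of it. □

Part 2 applies, for example, whenever $S$ vanishes at negative frequencies.

### 4.3 An illustrative example: A double Lorentzian spectrum

A broad and a narrow Lorentzian were combined in [1] to model a quantum dot experiment. Consider the simpler concentric spectrum

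$$S(\omega)=\frac1{1+\omega^2}+\frac{\epsilon\gamma^2}{\gamma^2+\omega^2},\qquad\gamma=\epsilon^2,\quad 0<\epsilon<1.$$

Put $b_1=\sqrt{1+\epsilon\gamma^2}$ and $b_0=\sqrt{1+\epsilon}$. For the two single-channel realizations, the transfer function $G^\dagger(s-F)^{-1}H^\dagger$ is, up to a phase,

$$W_\pm(s)=\frac{b_1s\pm\gamma b_0}{(s+1)(s+\gamma)}.$$

The upper sign belongs to $\mathsf G_*$ and the lower sign to the minimum-phase shaping filter.

Take a qubit with $z=\sigma_y$ and $\mathsf H_p=L_p=0$. In the long-time limit, the ancillary excitation number is Poisson with mean $\|F^{-1}H^\dagger\|^2$. The map $x\mapsto G^\dagger e^{F\,\cdot}x$ is an isometry into $L^2(\mathbb R_+)$, so this mean is the squared $H^2$ norm of $(W_\pm(0)-W_\pm(s))/s$. It equals

$$\frac{\gamma b_0^2+\big(b_0(1+\gamma)\mp b_1\big)^2}{2\gamma(1+\gamma)} .$$

For two independent Lorentzian cavities, the mean is $\frac12+\frac{\epsilon}{2\gamma}$.

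| Realization | Mean excitation number as $\epsilon\to0$ | Value at $\epsilon=0.01$ |
|---|---|---|
| Maximum phase, $\mathsf G_*$ | $5/8$ | $0.63$ |
| Independent cavities | $1/(2\epsilon)$ | $50.5$ |
| Minimum phase | $2/\epsilon^2$ | $2.0\times10^4$ |

All three realizations have two oscillators and give identical qubit dynamics.

## 5 Application to systems with a self-adjoint coupling

In the qubit example of [1], and in spin–boson models, $z$ is self-adjoint. The laboratory then interacts only with the quadrature $i(c^\dagger-c)$, and more models become exact. In this section all couplings are self-adjoint.

**Theorem 9.** *Let $S$ be rational and not even. There are models $\mathsf M_k$ for self-adjoint couplings, each a linear quantum system with finitely many oscillators, such that*

$$\mathsf G_*\succeq\mathsf M_1\succeq\mathsf M_2\succeq\cdots$$

*and no model for self-adjoint couplings lies below all of them. In particular, there is no least model.*

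The $\mathsf M_k$ have linear equations for their quadratures, but they need not be of the annihilation-only form (4). We first construct them and then prove the theorem. The obstruction is related to Araki's observation that the type of a free field algebra is governed by a one-particle spectrum [19].

### 5.1 The future of the quadrature

For a closed real subspace $E\subset\mathfrak K$, let $P_E$ be the orthogonal projection with respect to $\mathrm{Re}\langle\cdot,\cdot\rangle$, and put $J_E=P_E\,i\,P_E$. This is a skew-adjoint contraction with $\mathrm{Re}\langle J_Ef,h\rangle=\mathrm{Im}\langle f,h\rangle$ for $f,h\in E$. Write $J$ for $J_{\mathfrak K_{\mathbb R}}$.

For $p>0$ define $v_p(\tau)=e^{-p\tau}/\overline{W(p)}$ on $\mathbb R_+$. If $\hat f$ is the Laplace transform of $f\in L^2(\mathbb R_+)$, then

$$\langle v_p,f\rangle=\frac{\hat f(p)}{W(p)},\qquad\langle v_p,g_t\rangle=e^{-pt}\quad(t\ge0).\tag{11}$$

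**Lemma 10.** *Let $S$ be rational and not even.*

1. *The operator $|J|$ has no eigenvectors in $\mathfrak K_{\mathbb R}$.*
2. *If $\mathcal P\subset(0,\infty)$ has an accumulation point in $(0,\infty)$, then*
$$\mathfrak K_{\mathbb R}=\{f\in L^2(\mathbb R_+):\mathrm{Im}\langle v_p,f\rangle=0\text{ for all }p\in\mathcal P\}.$$

*Proof.* Let $S_e(\omega)=\frac12(S(\omega)+S(-\omega))$. Let $W_e$ be its stable minimum-phase factor, chosen with real coefficients, and let $w_e$ be its impulse response. The function $\psi=S/S_e-1$ is real, odd, bounded and nonconstant. The quotient $W/W_e$ is bounded and outer.

Let $\iota$ denote multiplication of Laplace transforms by $W/W_e$. Let $T_\psi$ be the Toeplitz operator with symbol $\psi$, that is, the compression to $L^2(\mathbb R_+)$ of multiplication by $\psi$ in the frequency domain. Then

$$\langle\iota f,\iota h\rangle=\langle f,h\rangle+\langle f,T_\psi h\rangle .$$

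For real $f$ and $h$, the first term is real and the second is imaginary, since $\psi$ is odd. So $\iota$ is a real isometry on $L^2(\mathbb R_+;\mathbb R)$. It maps $w_e(\cdot-t)$ to $g_t$. As $w_e$ is real and outer, the image of $\iota$ is $\mathfrak K_{\mathbb R}$, and $\iota$ carries $T_\psi^2$ to $-J^2$.

A self-adjoint Toeplitz operator with a nonconstant bounded symbol has no eigenvalues [20]. Hence $T_\psi^2$ has none, which proves part 1.

In part 2, the inclusion $\subset$ follows from (11). Conversely, suppose that $h=\hat f/W$ is real on $\mathcal P$. By the identity theorem, $h(\bar s)=\overline{h(s)}$ in the right half plane. Its boundary modulus is therefore even, and

$$\int|h|^2S_e\,d\omega=\int|h|^2S\,d\omega=2\pi\|f\|^2.$$

Thus $hW_e=\hat f/(W/W_e)$ is the quotient of an $H^2$ function by an outer function, and it has square integrable boundary values. By Smirnov's theorem it belongs to $H^2$. By its symmetry it is the transform of a real function $f_0$. Then $f=\iota f_0\in\mathfrak K_{\mathbb R}$. □

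**Lemma 11.** *Let $S$ be rational and not even.*

1. *There are increasing regular subspaces $E_k\subset\mathfrak K_{\mathbb R}$ with dense union.*
2. *There are increasing finite sets $\mathcal P_k\subset(0,\infty)$, whose union $\mathcal P$ contains all but finitely many positive rationals, such that each $L_k=\mathrm{span}_{\mathbb R}\{v_p:p\in\mathcal P_k\}$ is regular.*

*Proof.* Consider a countable family of vectors such that every nonzero vector in its real span pairs nontrivially, under $\mathrm{Im}\langle\cdot,\cdot\rangle$, with some member. Suppose that the span $L$ of a finite subfamily contains a nonzero null vector $x$ of this form. Add a member $v$ with $\mathrm{Im}\langle x,v\rangle\ne0$.

Pairing with $x$ shows that every null vector of $L+\mathbb Rv$ lies in $L$. The new null space therefore consists of the old null vectors that pair trivially with $v$, and its dimension is smaller by one. Repeating this, every finite subfamily extends to one with a regular span. Hence the family can be exhausted by such subfamilies.

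By Lemma 10, $J$ is injective on $\mathfrak K_{\mathbb R}$. So the hypothesis holds for the family $g_t$ with rational $t\ge0$, and part 1 follows.

For part 2, put $\bar W(s)=\overline{W(\bar s)}$ and $\Sigma(s)=W(s)\bar W(-s)$, so that $\Sigma(-i\omega)=S(\omega)$. Let $\mathcal P$ consist of the positive rationals $p$ for which $W(-p)$ is finite and nonzero and $\Sigma(p)\neq\Sigma(-p)$. Since $S$ is not even, only finitely many are excluded. We have

$$2i\,\mathrm{Im}\langle v_p,v_q\rangle=\frac1{p+q}\left(\frac1{W(p)\bar W(q)}-\frac1{\bar W(p)W(q)}\right).$$

For $p\in\mathcal P$, this rational function of $q$ has the nonzero residue $1/\Sigma(p)-1/\Sigma(-p)$ at $q=-p$. It has no pole at $-p'$ for any other $p'\in\mathcal P$. So no nontrivial finite combination of these functions vanishes on $\mathcal P$, and the hypothesis holds for $\{v_p\}_{p\in\mathcal P}$. □

### 5.2 A decreasing sequence of models

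Define

$$\mathfrak M_k=\mathfrak M_*+\mathrm{span}_{\mathbb C}\{v_p:p\in\mathcal P_k\},\qquad N_k=\{f\in\mathfrak M_k:\mathrm{Im}\langle v,f\rangle=0\text{ for all }v\in L_k\}.$$

Let $(F,G,H)$ be the realization (7) on $\mathfrak M_k$. Since $L_k$ is regular, so is $N_k$, and $\mathfrak F(\mathfrak M_k)=\mathfrak h_{N_k}\otimes\mathfrak h_{L_k}$. By (11), $H^\dagger\in N_k$. Since $Fv_p=-pv_p$, we also have $F^\dagger N_k\subset N_k$.

It follows that $D(T_t\eta)$, for $\eta\in N_k$, commutes with every $D(v)$, $v\in L_k$. For self-adjoint $z$, the generator in (2) is

$$z(t)\otimes\big(a^\dagger(T_tH^\dagger)-a(T_tH^\dagger)\big),$$

and it also commutes with these $D(v)$. Hence the adjoint of $\Phi[z]$ preserves the algebra of operators on $\mathfrak h_l\otimes\mathfrak h_{N_k}$.

Restricting to this algebra gives a model $\mathsf M_k$ for self-adjoint couplings. Its joint state is $\sigma_{N_k}(t)$. Its quadratures obey closed linear equations, because $N_k$ is invariant under $F^\dagger$.

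**Proof of Theorem 9.** *The sequence decreases.* Put $N_0=\mathfrak M_0=\mathfrak M_*$. The space $\mathfrak M_{k+1}\ominus\mathfrak M_k$ is orthogonal to every $g_{-r}$ with $r\ge0$, so its modes remain in the vacuum. Moreover,

$$N_{k+1}\subset N_k\oplus(\mathfrak M_{k+1}\ominus\mathfrak M_k).$$

Thus $\sigma_{N_{k+1}}(t)$ is obtained from $\sigma_{N_k}(t)$ by adding vacuum modes and taking a partial trace.

*The two sequences of subspaces have the same limit.* Since $\mathrm{Im}\langle v,f\rangle=\mathrm{Re}\langle iv,f\rangle$, we have $P_{N_k}=P_{\mathfrak M_k}-P_{iL_k}$. Both terms increase with $k$. The union of the $\mathfrak M_k$ is dense in $L^2(\mathbb R_+)$, by uniqueness of the Laplace transform. Lemma 10 therefore gives

$$P_{N_k}\to P_{\mathfrak K_{\mathbb R}},\qquad P_{E_k}\to P_{\mathfrak K_{\mathbb R}}\qquad\text{strongly}.\tag{12}$$

*A lower bound would have prescribed overlaps.* Suppose that a model $\mathsf M$ lies below every $\mathsf M_k$. Since $S$ is not even, $\mathrm{Im}\,C$ does not vanish identically on the negative axis. Choose $t$ so that $u(r)=\mathrm{Im}\,C(r-t)$ is not identically zero on $[0,t]$. The amplitude (3) then satisfies

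$$\mathrm{Im}\langle\xi,g_0\rangle=\int_0^tu^2\,dr>0,$$

so the vector $m=P_{\mathfrak K_{\mathbb R}}(i\xi)$ is nonzero.

Let $\rho^u$ and $\rho^0$ be the ancillary states of $\mathsf M$ at time $t$ for the scalar couplings $u$ and $0$. For $0<\theta<1$ put

$$Q_\theta=\mathrm{tr}\big[(\rho^u)^\theta(\rho^0)^{1-\theta}\big].$$

Let $Q_\theta(E)$ be the same quantity for the two states $\sigma_E(t)$. This quantity does not decrease when a channel is applied to both states [21]. The assumption on $\mathsf M$ and Lemma 5 give

$$Q_\theta(N_k)\le Q_\theta\le Q_\theta(E_k).\tag{13}$$

By Lemma A.2,

$$-\log Q_\theta(E)=\mathrm{Re}\big\langle P_E(i\xi),\ \varphi_\theta(|J_E|)\,P_E(i\xi)\big\rangle,\tag{14}$$

where

$$\varphi_\theta(d)=\frac{(1-\zeta^\theta)(1-\zeta^{1-\theta})}{d\,(1-\zeta)},\qquad\zeta=\frac{1-d}{1+d}.$$

The function $\varphi_\theta$ extends continuously to $[0,1]$. By (12) and the continuous functional calculus, both ends of (13) converge to the same limit. Hence

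$$Q_\theta=\exp\Big(-\int\varphi_\theta\,d\mu\Big),\tag{15}$$

where $\mu$ is the spectral measure of $|J|$ in the vector $m$. This measure is finite and nonzero. By Lemma 10 it has no atoms.

*No pair of density matrices has these overlaps.* Let $(\lambda_j,e_j)$ and $(\lambda_k',e_k')$ be the positive eigenvalues and corresponding eigenvectors of $\rho^u$ and $\rho^0$. As in [22],

$$Q_\theta=\sum_{j,k}\lambda_j^\theta(\lambda_k')^{1-\theta}|\langle e_j,e_k'\rangle|^2 .$$

This sum is analytic in the strip $0<\mathrm{Re}\,\theta<1$. So is the right side of (15), because $|1-\zeta^\theta|\le\min(2,|\theta\log\zeta|)$ there. Therefore (15) holds at $\theta=\frac12+iy$, and

$$\frac{Q_{1/2+iy}}{Q_{1/2}}=\exp\Big(-\int\big(1-\cos(y\log\zeta)\big)\frac{2\sqrt\zeta}{d\,(1-\zeta)}\,\mu(\mathrm dd)\Big).\tag{16}$$

The left side of (16) is the characteristic function of a purely atomic probability law, carried by the points $\log(\lambda_j/\lambda_k')$. The right side is the characteristic function of an infinitely divisible law whose Lévy measure is nonzero and has no atoms.

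Restrict $\mu$ to a compact subinterval of $(0,1)$ with positive mass. This splits off a compound Poisson convolution factor, whose one-jump term is a nonzero measure without atoms. The convolution of that term with any probability measure is again nonzero and without atoms. So the law on the right of (16) is not purely atomic, which is a contradiction. □

### 5.3 An illustrative example: Lorentzian noise

For the Lorentzian spectrum of [1], we have $W(s)=\frac{\gamma_0/2}{s+\gamma_0/2+i\omega_0}$, and $\mathsf G_*$ is a single cavity. If $\omega_0\ne0$, Theorem 9 applies, and

$$\mathrm{Im}\langle v_p,v_q\rangle=\frac{4\omega_0(q-p)}{\gamma_0^2(p+q)}.$$

Any two distinct $p,q>0$ therefore give a regular space $L$. The construction of Section 5.2 yields spaces $\mathfrak M$ and $N$, and a model with two oscillators that lies below the cavity.

This model lies strictly below the cavity. Indeed, $\varphi_{1/2}=(1+\zeta)/(1+\sqrt\zeta)^2\le1$, so (14) gives

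$$-\log Q_{1/2}(N)\le\|P_{\mathfrak M}\xi\|^2-\|P_L\xi\|^2,\qquad-\log Q_{1/2}(\mathfrak M_*)=\|P_{\mathfrak M}\xi\|^2 .$$

For $u=1$ and small $t$, we have $\mathrm{Re}\langle v_p,\xi\rangle=\int_0^te^{-\gamma_0r/2}\cos(\omega_0r)\,dr>0$, so $P_L\xi\ne0$. Hence $Q_{1/2}(N)>Q_{1/2}(\mathfrak M_*)$, and no channel recovers the cavity state from the new model. The order of Definition 3 thus measures retained information, which can decrease while the number of oscillators grows.

## 6 Conclusions

We have ordered the exact Markovian models of a quantum colored noise by convertibility under channels. For a rational spectrum and arbitrary bounded couplings, the maximum-phase spectral factor gives the least model. Its filter state is the least correlated with the principal system, it is the least excited among linear realizations, and its output field is the most informative. For self-adjoint couplings and a rational spectrum that is not even, there is no least model.

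These results concern exact models of a single noise. It would be useful to have quantitative versions for approximate models and bounded coupling strength, and to determine how much can be monitored in the self-adjoint case when the spectrum is not rational.

## Appendix A. Two auxiliary lemmas

**Lemma A.1.** *Let $\Lambda_j$ be channels between two fixed Hilbert spaces. There is a channel $\Lambda$ with the following property. Whenever $\rho$ is a joint state with some laboratory and $(\mathrm{id}\otimes\Lambda_j)\rho\to\sigma$ in trace norm, we have $(\mathrm{id}\otimes\Lambda)\rho=\sigma$.*

*Proof.* The trace class is the dual of the compact operators. Fix a free ultrafilter, and let $\Lambda_0(X)$ be the weak-* limit of $\Lambda_j(X)$ along it. The map $\Lambda_0$ is linear, completely positive and trace non-increasing. Comparing matrix elements in $\mathfrak h_l$ gives $(\mathrm{id}\otimes\Lambda_0)\rho=\sigma$ for every pair $\rho,\sigma$ as in the statement.

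Fix a state $\sigma_0$ and put

$$\Lambda(X)=\Lambda_0(X)+\big(\mathrm{tr}\,X-\mathrm{tr}\,\Lambda_0(X)\big)\sigma_0 .$$

This is a channel. On $\rho$, the added term gives a positive operator of trace $1-\mathrm{tr}\,\sigma=0$, which must vanish. □

**Lemma A.2.** *Let $E$ be regular. The restrictions to $\mathfrak h_E$ of the coherent state $|\xi\rangle$ and of the vacuum satisfy (14).*

*Proof.* Put $m_E=P_E(i\xi)$. The first state has the characteristic function

$$\exp\big(-\tfrac12\|f\|^2+2i\,\mathrm{Re}\langle m_E,f\rangle\big),\qquad f\in E,$$

and the second has the same function with $m_E=0$.

The normal form of the skew-symmetric operator $J_E$ splits $E$ into planes that are orthogonal for both the real and the imaginary part of the inner product. Each plane has a real orthonormal basis $e,e'$ with $\mathrm{Im}\langle e,e'\rangle=d\in(0,1]$, and $|J_E|=d$ on it. Both states are products over these planes.

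On one plane, $e/\sqrt d$ and $e'/\sqrt d$ are canonical coordinates. In them the vacuum restricts to the thermal state $\varrho_\zeta=(1-\zeta)\zeta^{a^\dagger a}$, where $\zeta=(1-d)/(1+d)$. The coherent state restricts to $D(x)\varrho_\zeta D(x)^\dagger$ with $|x|^2=\|m'\|^2/d$, where $m'$ is the component of $m_E$ in the plane.

For thermal states with mean occupations $\bar n_1$ and $\bar n_2$, a Gaussian integral of characteristic functions gives

$$\mathrm{tr}[D(x)\varrho_{\zeta_1}D(x)^\dagger\varrho_{\zeta_2}]=\kappa e^{-\kappa|x|^2},\qquad\kappa=\frac1{\bar n_1+\bar n_2+1}=\frac{(1-\zeta_1)(1-\zeta_2)}{1-\zeta_1\zeta_2}.$$

Take $\zeta_1=\zeta^\theta$ and $\zeta_2=\zeta^{1-\theta}$. The powers $\varrho_\zeta^\theta$ and $\varrho_\zeta^{1-\theta}$ are multiples of $\varrho_{\zeta_1}$ and $\varrho_{\zeta_2}$, and the product of the two multipliers is $1/\kappa$. So the plane contributes

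$$e^{-\kappa|x|^2}=e^{-\varphi_\theta(d)\|m'\|^2}.$$

Multiplying over the planes gives (14). □
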